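# Estimating the Grouping Loss With More Regions Than Labels: the Exact Minimax Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The grouping loss is the part of a classifier's epistemic error that recalibration cannot remove. Melo, Varoquaux and Le Morvan estimate it from $n$ labels on a partition with $J$ regions. They prove consistency when $J=o(\sqrt n)$ and the residual is itself learned consistently. We show that a reweighted estimator is consistent for $J=o(n\log n)$, provided only that the partition approximates the residual, and that no estimator tolerates more regions in the worst case. We also determine the minimax error with its constant. For $J\gg\sqrt n\log n$, it is asymptotic to $\psi/8$, where

$$\frac{n\log J}{J}\,\psi+\arctan\psi=\frac\pi4 .$$

Below the threshold this gives $\frac{\pi}{32}\frac{J}{n\log J}$, and at the threshold it describes the whole transition to trivial estimation. The same curve, with a rescaled argument, measures the value of unlabeled inputs.

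## 1 Introduction: how fine can an audit be?

A risk score can be right on average and still mislead a hospital or a lender about particular groups of people. Calibration does not detect such errors when they cancel among inputs with the same score. The grouping loss measures them (Kull & Flach, 2015; Perez-Lebel et al., 2023).

An auditor usually has one label per input, so labels must be pooled over regions of the input space. Coarse regions hide the heterogeneity that the audit is meant to find. Fine regions contain few labels, and a lone label cannot tell a fair coin from a certain outcome. Melo et al. (2026) give a debiased estimator on a partition. Their guarantee requires the average region to contain many more than $\sqrt n$ of the $n$ labels.

But how many regions can $n$ labels support, and at what cost in accuracy? We contribute:

- **Consistency with more regions than labels**: We replace $J=o(\sqrt n)$ by $J=o(n\log n)$ and drop the assumption that the residual is learned. The new condition cannot be weakened.
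- **The exact minimax error**: We construct an estimator and a pair of priors whose errors agree to first order, including throughout the critical regime $J\asymp n\log n$.
- **The value of unlabeled inputs**: We extend the exact formula to audits with additional unlabeled data, and give the minimax rate for all sample sizes.

## 2 Background and related work

**Notations** Let $(X,Y)\in\mathcal X\times\{0,1\}$ and $f^*(X)=\mathbb P[Y=1\mid X]$. A score $f:\mathcal X\to[0,1]$ has calibrated version $c\circ f(X)=\mathbb E[Y\mid f(X)]$. We set $R=Y-c\circ f(X)$ and $r=f^*-c\circ f$. As in Melo et al. (2026), the analysis treats $c$ as given; Section 3.3 covers unknown $c$. Logarithms are natural. The letter $C$ denotes an absolute constant that may change from line to line.

### 2.1 Grouping loss and partitions

**Definition 1** (Grouping loss (Kull & Flach, 2015))**.** *For the Brier score, $\mathrm{GL}=\mathbb E[r(X)^2]$.*

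Let $\mathcal L=\{\mathcal L_1,\dots,\mathcal L_J\}$ be a partition of $\mathcal X$. Write $p_j=\mathbb P[X\in\mathcal L_j]$ and $r_j^*=\mathbb E[R\mid X\in\mathcal L_j]$. Then

$$\mathrm{GL}=\underbrace{\sum_jp_jr_j^{*2}}_{\text{captured loss }\mathrm{GL}_{lb}(\mathcal L)}+\underbrace{\sum_jp_j\,\mathbb V[r(X)\mid X\in\mathcal L_j]}_{\text{approximation error }A(\mathcal L)} .$$

### 2.2 The existing guarantee

Given $n$ independent labeled observations, let $n_j$ be the number in region $j$. Let $\hat r_j$ and $\hat v_j$ be the mean and unbiased sample variance of their residuals. The estimator of Melo et al. is

$$\widehat{\mathrm{GL}}_{lb}=\sum_{j:\,n_j\ge1}\frac{n_j}{n}\Big(\hat r_j^2-\frac{\hat v_j}{n_j}\Big). \tag{1}$$

It needs a convention for $\hat v_j$ when $n_j=1$.

**Theorem 1** (Melo et al., 2026, Prop. 4)**.** *Suppose that the piecewise constant estimate with values $\hat r_j$ is weakly universally $L_2$-consistent for $r$, and that $J/\sqrt n\to0$. Then $\mathbb E|\widehat{\mathrm{GL}}_{lb}-\mathrm{GL}|\to0$.*

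The first assumption implies $A(\mathcal L)\to0$, because $A(\mathcal L)$ is the smallest mean squared error of a function that is constant on regions.

### 2.3 Related work

**Residual variance** Estimating the grouping loss amounts to estimating $\mathbb E[\mathbb V[Y\mid X]]$. Devroye et al. (2018) analyze a nearest-neighbor estimator of this quantity. Robins et al. (2008) study it under Hölder smoothness, and Aronow & Lopatto (2026) and Dobriban et al. (2026) treat variance estimation under rough random designs. Kong & Valiant (2018) estimate the fit of a linear model with too few samples to learn it. We assume no geometry on the regions and no lower bound on their masses.

**Large alphabets** The gain from $n$ to $n\log n$ is known for entropy and support size (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016; 2019). The closest setting to ours is that of Zeng et al. (2024), who estimate treatment effects with $J$ covariate values. They obtain a bias of order $J/n$ for standard estimators, a minimax lower bound of order $J/(n\log n)$, and faster rates when the covariate law is known. We take from this literature the idea of canceling bias with oscillating functions of the counts. Its upper and lower bounds match at best up to constants. We know of no earlier exact error curve across an $n\log n$ threshold.

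**Approximation and duality** Pairing an approximation problem with two nearly indistinguishable priors is the method of Lepski et al. (1999). Cai & Low (2011) use it to find an exact constant for the $\ell_1$ norm of bounded Gaussian means. Polyanskiy & Wu (2019) develop the duality up to constants and analyze it with complex-analytic tools. Our oscillating function is of the type used in Bernstein inequalities with a majorant, and our priors come from an interpolation formula of the corresponding type (see Boas, 1954; Levin, 1964). The work here is to identify the extremal pair for the grouping loss and the exact frequency that the sample can resolve.

## 3 Optimal partition-based estimation of the grouping loss

Section 3.1 defines the estimator and Section 3.2 establishes its optimality. Section 3.3 discusses its use.

**Notation** We observe $N\ge n\ge2$ i.i.d. inputs, of which the first $n$ are labeled. The setting of Theorem 1 is $N=n$. We write $N_j$ for the total number of inputs in region $j$. For $\lambda>0$, let $\psi(\lambda)$ be the unique positive solution of

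$$\frac{\psi}{\lambda}+\arctan\psi=\frac\pi4 . \tag{2}$$

The function $\psi$ increases from $0$ to $1$, and $\psi(\lambda)/\lambda$ decreases from $\pi/4$ to $0$. Since $0\le\arctan\psi\le\psi$,

$$\frac\pi4\,\frac{\lambda}{1+\lambda}\le\psi(\lambda)\le\frac\pi4\,\lambda . \tag{3}$$

### 3.1 A reweighted estimator

Regions with one label carry no information on their variance. We compensate for them by reweighting the regions with several labels.

**Definition 2** (Weights)**.** *Given $L\ge2$, set $\kappa=2NL/J$ and $\theta=\kappa\,\psi(2/\kappa)$. With $x^2=t+\theta^2$, define*

$$F(t)=\frac{2\theta}{\kappa^2+\theta^2+2\kappa}\Big[(x^2-\kappa^2)\cos x+2\kappa x\sin x\Big],\qquad B(s)=e^{-s/L}\,\frac{F(4Ls)}{4L}.$$

*The weight $h_k$ is the $k$-th derivative of $e^sB(s)$ at $s=0$.*

The bracket is even in $x$, so $F$ is entire. By construction, $B(s)$ is the mean of $h_K$ for $K\sim\mathrm{Poisson}(s)$.

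**Definition 3** (Reweighted estimator)**.**

$$\widehat{\mathrm{GL}}=\frac1n\sum_{i\le n}R_i^2-\frac18-\frac{N-1}{n(n-1)}\sum_{j:\,n_j\ge2}(N_j-h_{N_j})\frac{n_j(n_j-1)}{N_j(N_j-1)}\Big(\hat v_j-\frac18\Big). \tag{4}$$

The value $1/8$ is the midpoint of the range of a Bernoulli variance. When $N=n$, and with the convention $\hat v_j=1/8$ for $n_j\le1$, this is a correction to (1):

$$\widehat{\mathrm{GL}}=\widehat{\mathrm{GL}}_{lb}+\frac1n\sum_jh_{n_j}\Big(\hat v_j-\frac18\Big).$$

**Proposition 1** (Finite-sample error, A.1)**.** *For every distribution, score, partition and $L\ge2$,*

$$\mathbb E\big|\widehat{\mathrm{GL}}-\mathrm{GL}\big|\le3A(\mathcal L)+\frac18\,\psi\Big(\frac{J}{NL}\Big)+C\Big(\frac1{\sqrt n}+L^2e^{L/2}\frac{\sqrt J}{n}\Big).$$

In the second term, $L$ multiplies the sample size. The price is a factor $e^{L/2}$ in the fluctuations, which allows $L$ to grow logarithmically.

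**Proposition 2** (Consistency, A.2)**.** *Let $N=n$ and $L=\max(2,\frac12\log n)$. Let $\mathcal L^{(n)}$ be partitions, possibly random but independent of the evaluation sample, with $J^{(n)}=o(n\log n)$ regions. If $\mathbb E[A(\mathcal L^{(n)})]\to0$, then $\mathbb E|\widehat{\mathrm{GL}}-\mathrm{GL}|\to0$. If $A(\mathcal L^{(n)})\to0$ almost surely, then $\widehat{\mathrm{GL}}\to\mathrm{GL}$ almost surely.*

Both hypotheses of Theorem 1 are weakened. For example, with about $n\sqrt{\log n}$ equally likely regions, almost all regions contain no label. The grouping loss is still estimated consistently.

### 3.2 The exact minimax error

To isolate the statistical cost of the partition, we consider partitions that capture the entire grouping loss.

**Definition 4** (Minimax error)**.**

$$\mathcal M(n,N,J)=\sup_{\mathcal X,\mathcal L,f,c}\ \inf_{\widehat T}\ \sup_P\ \mathbb E_P\big|\widehat T-\mathrm{GL}\big| .$$

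*Here $\mathcal L$ has at most $J$ regions, and the estimator $\widehat T$ may depend on $\mathcal L$, $f$ and $c$. The inner supremum is over distributions with calibrated score $c\circ f$ and $A(\mathcal L)=0$.*

Our main result is the following.

**Proposition 3** (Exact minimax error, A.3)**.** *Set*

$$\Lambda=\log\frac{Jn^2}{N^2},\qquad\lambda=\frac{J}{N\Lambda}.$$

*Along any sequence with $n\to\infty$, $n\le N=o(n^2)$ and $\Lambda\to\infty$,*

$$(1-o(1))\frac{\psi(\lambda)}8\ \le\ \mathcal M(n,N,J)\ \le\ (1+o(1))\frac{\psi(\lambda)}8+\frac C{\sqrt n}.$$

*The lower bound already holds for $\mathcal X=\{1,\dots,J\}$ and the exactly calibrated score $f\equiv1/2$.*

Without unlabeled inputs, $\Lambda=\log J$ and there are three regimes.

| Number of regions | $\mathcal M(n,n,J)$, up to a factor $1+o(1)$ |
|---|---|
| $\sqrt n\log n\ll J\ll n\log n$ | $\dfrac{\pi}{32}\,\dfrac{J}{n\log J}$ |
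| $J\sim\lambda\,n\log n$ | $\psi(\lambda)/8$ |
| $J\gg n\log n$ | $1/8$ |

An error of $1/8$ is achieved by guessing that the aleatoric loss equals $1/8$. Thus $\psi(\lambda)$ is the fraction of this trivial error that the data cannot remove. It is about $0.07$, $0.40$ and $0.84$ for $\lambda=0.1$, $1$ and $10$.

The next result gives the order of the error in all regimes.

**Proposition 4** (Minimax rate, A.4)**.** *For all $N\ge n\ge2$ and $J\ge2$, up to absolute constants,*

$$\mathcal M(n,N,J)\asymp\min\Big\{1,\ \frac1{\sqrt n}+\frac{\sqrt J}{n}+\frac{J}{N\log(e+Jn^2/N^2)}\Big\}.$$

*In particular, as $n\to\infty$, $\mathcal M(n,n,J)\to0$ if and only if $J=o(n\log n)$.*

Unlabeled inputs can therefore move the threshold from $n\log n$ up to $n^2$, and no further. Finally, the reweighting is needed to get beyond $J=o(n)$.

**Proposition 5** (Error without reweighting, A.5)**.** *Let $J\ge3$. Suppose that a region containing only observation $i$ contributes $\chi(R_i)/n$ to (1), for any fixed function $\chi$. Then some distribution with $A(\mathcal L)=0$ satisfies*

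$$\mathbb E\big|\widehat{\mathrm{GL}}_{lb}-\mathrm{GL}\big|\ge\frac{\min(J,n)-2}{8en}.$$

*With the convention $\hat v_j=1/8$, every distribution satisfies*

$$\mathbb E\big|\widehat{\mathrm{GL}}_{lb}-\mathrm{GL}\big|\le3A(\mathcal L)+\frac{J}{8en}+C\Big(\frac1{\sqrt n}+\frac{\sqrt J}n\Big).$$

### 3.3 The estimator in practice

**Choice of partition -** Partitions with more regions than labels arise by crossing categorical features or by clustering a separate unlabeled sample. In a metric space, $A(\mathcal L^{(n)})\to0$ whenever the diameter of the region containing $X$ tends to zero in probability. This follows from the density of bounded Lipschitz functions in $L_2$.

**Unknown calibration -** The proofs of Propositions 1 and 2 do not use calibration. They apply with any fixed $g:\mathcal X\to[0,1]$ in place of $c\circ f$, and the target becomes $\mathbb E[(f^*-g)^2]$. If $g$ is a function of $f$, such as an imperfect recalibration, then

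$$\mathrm{GL}=\mathbb E[(f^*-g)^2]-\mathbb E[(c\circ f-g)^2].$$

Proposition 2 estimates the first term when the partition approximates $f^*-g$. It also estimates the second, using $f(X)$ as the input and $\lceil\sqrt n\rceil$ bins of equal width. The difference is consistent without knowledge of $c$.

## 4 Conclusion: the cost of a finer partition

With $n$ labels, the grouping loss can be estimated uniformly on $J$ regions exactly when $J=o(n\log n)$, and equation (2) gives the best attainable error. The constant is exact whenever this error dominates $n^{-1/2}$ and the assumptions of Proposition 3 hold; elsewhere we determine only its order. The gain over (1) is logarithmic, and we have not measured it on data. The results concern the total grouping loss. They do not recover the residual in individual regions, most of which may be unobserved.

# Appendix

## A Proofs

Write $q_k(z)=e^{-z}z^k/k!$, also for complex $z$. We use the following standard facts.

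- **Poisson approximation** (Barbour & Hall, 1984). $\mathrm{TV}(\mathrm{Bin}(N,p),\mathrm{Poisson}(Np))\le p$.
- **Efron–Stein inequality** (Boucheron et al., 2013, Thm. 3.1). If $T$ is a function of independent variables and $T_i$ does not depend on the $i$-th, then $\mathbb V[T]\le\sum_i\mathbb E[(T-T_i)^2]$.
- **Bounded differences** (ibid., Thm. 6.2). If changing any one of $n$ independent variables changes $T$ by at most $D$, then $\mathbb P[|T-\mathbb ET|>\varepsilon]\le2e^{-2\varepsilon^2/(nD^2)}$.
- **Hellinger distance.** The quantity $d_H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ is subadditive over products and satisfies $\mathrm{TV}^2\le d_H^2\le\sum(P-Q)^2/(P+Q)$. For Poisson laws with means $a,a'$, it is at most $(\sqrt a-\sqrt{a'})^2$.

The upper and lower bounds rest on the same pair of functions. For $\kappa>0$, let $\varphi(x)=x+2\arctan(x/\kappa)$. By (2), the number $\theta=\theta(\kappa)=\kappa\psi(2/\kappa)$ solves $\varphi(\theta)=\pi/2$, and $0<\theta<\min(\kappa,\pi/2)$. Put

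$$b=\kappa^2+\theta^2,\qquad t=x^2-\theta^2,\qquad E_\pm(x)=(\kappa\pm ix)^2e^{\pm ix}.$$

Define the entire functions

$$U(t)=\frac{E_++E_-}{2}=(\kappa^2-x^2)\cos x-2\kappa x\sin x,$$

$$V(t)=\frac{E_+-E_-}{2ix}=(\kappa^2-x^2)\frac{\sin x}{x}+2\kappa\cos x .$$

For real $x$,

$$U(t)=(t+b)\cos\varphi(x),\qquad V(t)=(t+b)\frac{\sin\varphi(x)}x,\qquad\varphi'(x)=1+\frac{2\kappa}{t+b}. \tag{5}$$

In particular,

$$U(0)=0,\qquad U'(0)=-\frac{b+2\kappa}{2\theta},\qquad V(0)=\frac b\theta. \tag{6}$$

### A.1 Proof of Proposition 1: Finite-sample error

**Lemma 1.** *The weights of Definition 2 satisfy $h_0=0$, $h_1=1$ and $\sup_k(k+1)h_k^2\le CL^4e^L$. Moreover, $|B(s)|\le2s$ for $s\ge0$, and every probability vector $(p_j)_{j\le J}$ satisfies*

$$\frac1N\sum_j|B(Np_j)|\le\psi\Big(\frac J{NL}\Big).$$

*Proof.* We have $F=-\beta U$ with $\beta=2\theta/(b+2\kappa)$. Note that $\beta\le1$ and $\beta b\le\pi$. By (6), $F(0)=0$ and $F'(0)=1$, which gives $h_0=0$ and $h_1=1$.

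*Bounds on the positive axis.* By (5), $|F(t)|\le\beta(t+b)$ for $t\ge0$. Hence

$$\frac1N\sum_j|B(Np_j)|\le\beta\Big(1+\frac{Jb}{4NL}\Big)=\beta\Big(1+\frac b{2\kappa}\Big)=\frac\theta\kappa=\psi\Big(\frac J{NL}\Big).$$

The map $t\mapsto\varphi(\sqrt{t+\theta^2})$ is increasing and concave, with value $\pi/2$ and slope $1/(\beta b)$ at zero. Thus $|\cos\varphi|\le t/(\beta b)$, which gives $|F(t)|\le2t$ for $t\le b$. For $t\ge b$, the same bound follows from $\beta(t+b)\le2t$.

*Size of the weights.* For complex $t$,

$$|F(t)|\le\beta(\kappa+|x|)^2e^{|\operatorname{Im}x|}\le2(\pi+|t|)e^{|\operatorname{Im}x|},$$

and

$$2(\operatorname{Im}x)^2=|x^2|-\operatorname{Re}x^2\le|t|-\operatorname{Re}t .$$

Let $\eta=1-1/L$. Then $h_k$ equals $\eta^k/(4L)$ times the $k$-th derivative at zero of $e^zF(4Lz/\eta)$. On the circle $|z|=k\ge1$, put $D=k-\operatorname{Re}z$. With $t=4Lz/\eta$,

$$\operatorname{Re}z+|\operatorname{Im}x|\le k-D+\sqrt{2LD/\eta}\le k+\frac L{2\eta}\le k+\frac L2+1 .$$

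Cauchy's estimate and $k!\,e^k/k^k\le e\sqrt k$ give $|h_k|\le Ck^{3/2}e^{-k/L}e^{L/2}$. Maximizing $k^4e^{-2k/L}$ completes the proof. □

**Lemma 2.** *Let $(h_k)$ be any weights with $h_0=0$, $h_1=1$ and $H^2=\sup_k(k+1)h_k^2<\infty$. Suppose that $B(s)=\sum_kh_kq_k(s)$ satisfies $|B(s)|\le2s$ for $s\ge0$. Then the estimator (4) satisfies*

$$\big|\mathbb E\widehat{\mathrm{GL}}-\mathrm{GL}\big|\le3A(\mathcal L)+\frac1{8N}\sum_j|B(Np_j)|+\frac{2H}N,\qquad\mathbb V[\widehat{\mathrm{GL}}]\le C\Big(\frac1n+\frac{JH^2}{n^2}\Big).$$

*If $N=n$, changing one observation changes $\widehat{\mathrm{GL}}$ by at most $CH/n$.*

*Proof. Bias.* The variance $v_j=\mathbb V[R\mid X\in\mathcal L_j]\le1$ splits as $v_j=u_j+a_j$, where

$$u_j=\mathbb E[f^*(1-f^*)\mid X\in\mathcal L_j]\in[0,\tfrac14],\qquad a_j=\mathbb V[r\mid X\in\mathcal L_j].$$

Given the regions of all inputs, $\hat v_j$ has mean $v_j$ when $n_j\ge2$. Given $N_j$, the count $n_j$ is hypergeometric, so

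$$\mathbb E[n_j(n_j-1)\mid N_j]=N_j(N_j-1)\frac{n(n-1)}{N(N-1)}.$$

Also, $k-h_k=0$ for $k\le1$, and $\mathbb E[R^2]=\mathrm{GL}_{lb}+\sum_jp_jv_j$. Together these give

$$\mathbb E\widehat{\mathrm{GL}}=\mathrm{GL}_{lb}+\frac1N\sum_j\mathbb E[h_{N_j}]\Big(v_j-\frac18\Big).$$

Therefore

$$\big|\mathbb E\widehat{\mathrm{GL}}-\mathrm{GL}\big|\le A(\mathcal L)+\frac1N\sum_j|B(Np_j)|\,\Big|v_j-\frac18\Big|+\frac{2H}N \tag{7}$$

$$\le3A(\mathcal L)+\frac1{8N}\sum_j|B(Np_j)|+\frac{2H}N. \tag{8}$$

(7): Poisson approximation gives $|\mathbb E[h_{N_j}]-B(Np_j)|\le2Hp_j$.

(8): $|v_j-\frac18|\le\frac18+a_j$, $|B(Np_j)|\le2Np_j$, and $\sum_jp_ja_j=A(\mathcal L)$.

*Variance.* The first term of (4) has variance at most $1/n$. Write its last term as

$$T=a\sum_j\omega(N_j)\Sigma_j,\qquad a=\frac{N-1}{n(n-1)},\qquad\omega(k)=\frac{k-h_k}{k(k-1)},$$

with $\omega(0)=\omega(1)=0$. Here $\Sigma_j$ is the sum of $\frac12(R_i-R_{i'})^2-\frac18$ over ordered pairs of distinct labeled points in region $j$. Each summand has absolute value at most $2$. For $k\ge2$ and $D_k=1+|h_k|+|h_{k-1}|$,

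$$|\omega(k)|\le CD_k/k,\qquad|\omega(k)-\omega(k-1)|\le CD_k/k^2 .$$

Delete one point from a region with $(N_j,n_j)=(k,l)$, keeping $a$ and the weights fixed. If $l\le1$, then $T$ is unchanged. Otherwise it changes by at most

$$CaD_k\frac{l-1}{k}\quad\text{for a labeled point},\qquad CaD_k\frac{l(l-1)}{k^2}\quad\text{for an unlabeled point}.$$

When $N=n$ we have $a=1/n$, and the last assertion follows by one deletion and one insertion.

In general, the squared changes within the region sum to at most $Ca^2D_k^2\,l(l-1)^2/k^2$. Put $\rho=n/N$. Since $l(l-1)^2=l(l-1)(l-2)+l(l-1)$, hypergeometric factorial moments give

$$\mathbb E[n_j(n_j-1)^2\mid N_j=k]\le\rho^3k^3+\rho^2k^2 .$$

Hence

$$\mathbb V[T]\le Ca^2\rho^2\sum_j\mathbb E\big[D_{N_j}^2(\rho N_j+1)\mathbf 1_{N_j\ge2}\big] \tag{9}$$

$$\le\frac C{n^2}\sum_j\mathbb E[\rho N_j+H^2]=C\Big(\frac1n+\frac{JH^2}{n^2}\Big). \tag{10}$$

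(9): Efron–Stein inequality.

(10): $a\rho\le2/n$ and $D_k^2(\rho k+1)\le C(\rho k+H^2)$. □

Proposition 1 follows from Lemmas 1 and 2, since the mean absolute error is at most the absolute bias plus the standard deviation. □

### A.2 Proof of Proposition 2: Consistency

Condition on the partition. By Proposition 1 and (3), for large $n$ the mean absolute error is at most

$$3A(\mathcal L^{(n)})+C\Big(\frac{J^{(n)}}{n\log n}+\frac1{\sqrt n}+\frac{\sqrt{J^{(n)}}\log^2n}{n^{3/4}}\Big).$$

Taking expectations proves the first claim. The same expression bounds the conditional bias.

By Lemma 1, $H^2\le C\sqrt n\log^4n$. By Lemma 2 and bounded differences, the estimator deviates from its conditional mean by more than $\varepsilon$ with probability at most

$$2\exp\big(-\varepsilon^2\sqrt n/(C\log^4n)\big).$$

This is summable in $n$, so the Borel–Cantelli lemma proves the second claim. □

### A.3 Proof of Proposition 3: Exact minimax error

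The priors are supported on the zeros of $V$. By (5), these are the points of the positive axis where $|F|$ touches its majorant $\beta(t+b)$. In Lemmas 3 and 4, $\kappa$ is fixed and constants may depend on it.

If $\operatorname{Im}x=y>0$, then $|\kappa+ix|\le|\kappa-ix|$, so

$$|E_+(x)|\le e^{-2y}|E_-(x)|. \tag{11}$$

By symmetry, $V$ can thus vanish only for real $x$. At $x=0$ its value is $\kappa^2+2\kappa$. Its zeros are therefore $t_m=x_m^2-\theta^2>0$ for $m\ge1$, where $\varphi(x_m)=m\pi$. We have $(m-1)\pi<x_m<m\pi$, and $x_{m+1}-x_m\le\pi$ because $\varphi'\ge1$. By (5),

$$U(t_m)=(-1)^m(t_m+b),\qquad V'(t_m)=(-1)^m\,\frac{x_m^2+\kappa^2+2\kappa}{2x_m^2}. \tag{12}$$

In particular, $\frac12\le|V'(t_m)|\le C$. Define

$$\mu_m=\frac{2b}{t_m^2\,|V'(t_m)|}.$$

**Lemma 3.** *We have*

$$\sum_m\mu_m=1,\qquad\sum_m\mu_mt_m=2\kappa,\qquad\sum_m(-1)^{m+1}\mu_mt_m=2\theta .$$

*Proof.* Let $M$ be a large integer. On $|x|=(M+\frac12)\pi$, we have $|\sin x|\ge e^{|\operatorname{Im}x|}/C$. Also $V=-x\sin x+O(e^{|\operatorname{Im}x|})$ and $|U|\le C|x|^2e^{|\operatorname{Im}x|}$. On the corresponding circles in the $t$-plane, each of

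$$\frac1{tV(t)},\qquad\frac{U(t)}{t(t+b)V(t)},\qquad\frac{U(t)}{t^2V(t)}$$

is therefore $O(|t|^{-3/2})$. So the residues of each function sum to zero. We compute them from (6) and (12).

The first function has residue $\theta/b$ at $0$ and $(-1)^m\mu_mt_m/(2b)$ at $t_m$. This gives the signed identity.

The second has no pole at $0$. At $t=-b$, take $x=i\kappa$; then $E_+=0$ and $U/V=-ix=\kappa$. The residue there is $-\kappa/b$, and the residue at $t_m$ is $\mu_mt_m/(2b)$. Thus $\sum_m\mu_mt_m=2\kappa$.

The third has residue $-(b+2\kappa)/(2b)$ at $0$ and $\mu_m(t_m+b)/(2b)$ at $t_m$. Thus $\sum_m\mu_m(t_m+b)=b+2\kappa$, and so $\sum_m\mu_m=1$. □

The next lemma shows that Poisson sampling nearly erases the parity of $m$. Its factor $e^{-L/2}$ matches the factor $e^{L/2}$ in the size of the weights, which is why the constant is exact.

**Lemma 4.** *Let $L\ge2$ and $z_m=t_m/(4L)$. For every $k\ge0$,*

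$$\Big|\sum_m\frac{q_k(z_m)}{V'(t_m)}\Big|\le C\sqrt{L(k+1)}\,e^{-L/2},\qquad\sum_m\frac{q_k(z_m)}{|V'(t_m)|}\ge\frac1{C\sqrt{k+1}} .$$

*Proof.* Put $z=t/(4L)$ and regard $x\,q_k(z)/V(t)$ as a function of $x$. Its only poles are $\pm x_m$, each with residue $q_k(z_m)/(2V'(t_m))$.

Integrate around the rectangle with sides $\operatorname{Im}x=\pm L$ and $\operatorname{Re}x=\pm(M+\frac12)\pi$. On the vertical sides, $x/V$ stays bounded and $q_k(z)\to0$ uniformly as $M\to\infty$. By symmetry of the horizontal sides, the first sum has absolute value at most

$$\frac1\pi\int_{\mathbb R}\Big|\frac{x\,q_k(z)}{V(t)}\Big|\,du,\qquad x=u+iL .$$

On this line,

$$|x/V(t)|\le4e^{-L}, \tag{13}$$

$$|q_k(z)|=q_k(|z|)\,e^{|z|-\operatorname{Re}z}\le q_k(|z|)\,e^{L/2+1}, \tag{14}$$

$$q_k(|z|)\le\min\Big\{1,\frac{4L(k+1)}{u^2}\Big\}. \tag{15}$$

(13): Inequality (11) and $|E_-|\ge|x|^2e^L$.

(14): $|t|-\operatorname{Re}t\le2L^2+2\theta^2$ and $\theta<2\le L$.

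(15): $wq_k(w)=(k+1)q_{k+1}(w)\le k+1$ for $w\ge0$, and $|t|\ge u^2+L^2-\theta^2\ge u^2$.

Integrating in $u$ proves the first bound.

For the second, keep only the first $m$ with $z_m\ge k$. The spacing of the $x_m$ gives $z_m=k+d$ with $0\le d\le C\sqrt{k+1}$. For $k\ge1$, Stirling's formula gives

$$q_k(k+d)\ge q_k(k)\,e^{-d^2/(2k)}\ge1/(C\sqrt k).$$

For $k=0$, we have $q_0(d)=e^{-d}\ge1/C$. □

We now prove Proposition 3. By passing to subsequences, we may assume that $\lambda\to\lambda_\infty\in[0,\infty]$.

**Upper bound.** If $\lambda_\infty<\infty$, apply Proposition 1 with $L=\Lambda-8\log\Lambda$. Since $\psi(\lambda)/\lambda$ is decreasing,

$$\psi\Big(\frac J{NL}\Big)\le\frac\Lambda L\,\psi(\lambda),\qquad L^2e^{L/2}\frac{\sqrt J}n\le\frac{J}{N\Lambda^2}=\frac\lambda\Lambda . \tag{16}$$

The last term is $o(\psi(\lambda))$ by (3).

If $\lambda_\infty=\infty$, use $n^{-1}\sum_iR_i^2-\frac18$. Its error is at most $\frac18+n^{-1/2}$, because $\mathbb E[R^2]-\mathrm{GL}\in[0,\frac14]$. In this case $\psi(\lambda)\to1$.

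**Lower bound for $\lambda_\infty<\infty$.** Fix $0<\kappa<2/\lambda_\infty$ and $\gamma>0$, where $2/0=\infty$. Constants may now depend on $\kappa$, $\gamma$ and $\lambda_\infty$. Set $L=\Lambda$ and $\rho=n/N$, so that $J\rho^2=e^L$. With $z_m$ as in Lemma 4, let

$$s_m=\frac{z_m}{1+\gamma},\qquad\tilde\mu_m=\mu_me^{-\gamma s_m}.$$

*Step 1: two priors.* Independently for each $j<J$, draw an index $m$ with probability $\tilde\mu_m$ and set $p_j=s_m/((1+\gamma)N)$. With the remaining probability, set $p_j=0$.

A region is *noisy* if $f^*=\frac12$ on it. It is *pure* if $f^*$ equals $0$ or $1$ on it, chosen by a fair coin. Under prior 1, odd indices give pure regions and even indices give noisy regions. Prior 0 exchanges these roles.

Let $M_y=\sum_{j<J}\mathbb P[X=j,Y=y]$. Its prior mean $\bar M$ is the same for both labels and both priors. By Lemma 3, for some fixed $\varepsilon>0$ and all large $n$,

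$$\bar M\le\lambda\kappa/4\le\tfrac12-2\varepsilon .$$

Since $\mu_mt_m^2\le C$ and $x_m>(m-1)\pi$,

$$\sum_m\tilde\mu_ms_m^2\le CL^{-2}\sum_me^{-t_m/(CL)}\le CL^{-3/2}.$$

Therefore $\sigma^2=J\,\mathbb E[p_1^2]$ satisfies

$$\mathbb V[M_y]\le\sigma^2,\qquad N\sigma^2\le\frac{C\lambda}{\sqrt L}\to0,\qquad\frac{\sigma^2}{\lambda^2}\le\frac{C\sqrt L}{J}\to0 . \tag{17}$$

The last limit uses $J\ge e^L$.

The event $\Omega=\{M_0,M_1\le\frac12-\varepsilon\}$ thus has probability tending to one. On $\Omega$, complete the distribution by

$$\mathbb P[X=J,Y=y]=\tfrac12-M_y .$$

Then $f\equiv\frac12$ is exactly calibrated. Outside $\Omega$, use any fixed admissible distribution instead.

*Step 2: the grouping losses are separated.* On $\Omega$,

$$\mathrm{GL}=\frac14\sum_{j<J\text{ pure}}p_j+\frac{(M_1-M_0)^2}{4(1-M_0-M_1)} .$$

Let $G_a$ be the mean of the first term under the independent draws of prior $a$. By (17), $(\mathrm{GL}-G_a)/\lambda\to0$ in probability under that prior. By dominated convergence and Lemma 3,

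$$\delta:=G_1-G_0=\frac{J-1}{4(1+\gamma)N}\sum_m(-1)^{m+1}\tilde\mu_ms_m=(1+o(1))\frac{\lambda\theta}{8(1+\gamma)^2}. \tag{18}$$

*Step 3: reduction to independent regions.* Consider an experiment with a $\mathrm{Poisson}((1+\gamma)N)$ number of inputs, each labeled independently with probability $\rho$. With probability tending to one, it has at least $N$ inputs and at least $n$ labels. Discarding the surplus then reproduces the original experiment. It suffices to compare the two mixtures in this Poisson experiment.

Given the distribution, the records of different regions are independent. The record of region $J$ is obtained by randomly hiding labels from two Poisson counts with means $(1+\gamma)N(\frac12-M_y)$. Replace both means by $(1+\gamma)N(\frac12-\bar M)$. On $\Omega$, this costs at most $CN\sum_y(M_y-\bar M)^2$ in squared Hellinger distance, and the expectation of this bound tends to zero by (17).

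Up to $o(1)$ in total variation, mixture $a$ is thus a product of $J-1$ copies of a one-region law $P_a$ and a last factor that does not depend on $a$.

*Step 4: the mixtures are close.* Let $\alpha_k^{\rm o}$ and $\alpha_k^{\rm e}$ be the sums of $\tilde\mu_mq_k(s_m)$ over odd and even $m$. Given $k$ inputs in a region, let $Q_k^{\rm p}$ and $Q_k^{\rm n}$ be the laws of its record when it is pure and noisy. They agree on records with fewer than two labels, so

$$\sum\frac{(Q_k^{\rm p}-Q_k^{\rm n})^2}{Q_k^{\rm p}+Q_k^{\rm n}}\le\sum|Q_k^{\rm p}-Q_k^{\rm n}|\le k(k-1)\rho^2 .$$

The laws $P_0$ and $P_1$ agree on records with $k\le1$. For $k\ge2$,

$$P_1\pm P_0=(\alpha_k^{\rm o}\pm\alpha_k^{\rm e})(Q_k^{\rm p}\pm Q_k^{\rm n}),$$

and the definitions give

$$k(k-1)\tilde\mu_mq_k(s_m)=\frac{b}{8L^2}(1+\gamma)^{-k}\,\frac{q_{k-2}(z_m)}{|V'(t_m)|}. \tag{19}$$

Consequently,

$$d_H^2(P_0,P_1)\le\rho^2\sum_{k\ge2}k(k-1)\frac{(\alpha_k^{\rm o}-\alpha_k^{\rm e})^2}{\alpha_k^{\rm o}+\alpha_k^{\rm e}} \tag{20}$$

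$$\le\frac{C\rho^2e^{-L}}{L}\sum_{k\ge2}(1+\gamma)^{-k}k^{3/2}\le\frac C{JL}. \tag{21}$$

(20): $d_H^2\le\sum(P_1-P_0)^2/(P_1+P_0)$ and the factorization above.

(21): Identity (19), the signs in (12), both bounds of Lemma 4, and $J\rho^2=e^L$.

By subadditivity and Step 3, the total variation distance between the two mixtures in the original experiment tends to zero.

*Step 5: the error of any estimator.* Let $\widetilde T$ be the projection of an estimator $\widehat T$ onto $[G_0,G_1]$. For $a\in\{0,1\}$,

$$|\widetilde T-G_a|\le|\widehat T-\mathrm{GL}|+\min\{\delta,|\mathrm{GL}-G_a|\}.$$

By Step 2, the last term has expectation $o(\delta)$ under prior $a$. On the other hand,

$$\mathbb E_0|\widetilde T-G_0|+\mathbb E_1|\widetilde T-G_1|=\delta+\mathbb E_0\widetilde T-\mathbb E_1\widetilde T\ge\delta(1-\mathrm{TV}).$$

Hence $\mathcal M\ge(\frac12-o(1))\delta$, and (18) gives

$$\liminf\frac{\mathcal M}{\lambda}\ge\frac{\theta(\kappa)}{16(1+\gamma)^2}.$$

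Let $\gamma\downarrow0$ and $\kappa\uparrow2/\lambda_\infty$. The function $\theta$ is continuous on $(0,\infty]$, with $\theta(\infty)=\pi/2$, and $\psi(\lambda)/(8\lambda)=\theta(2/\lambda)/16$. This proves the lower bound.

**Lower bound for $\lambda_\infty=\infty$.** Fix $K>0$ and set $J'=\lceil KN\log(n^2/N)\rceil$. Since $N=o(n^2)$, the associated parameters satisfy $\Lambda'\to\infty$ and $\lambda'\to K$. The ratio $J/\Lambda$ increases with $J$ when $\Lambda\ge1$, so $J'\le J$ eventually. Giving the extra regions zero mass yields $\liminf\mathcal M\ge\psi(K)/8$. Let $K\to\infty$. □

### A.4 Proof of Proposition 4: Minimax rate

*Upper bound.* If $\Lambda$ exceeds a large absolute constant, Proposition 1 and (16) give $C(\lambda+n^{-1/2})$. Otherwise, $\log(e+Jn^2/N^2)$ is bounded, and Proposition 1 with $L=2$ gives $C(J/N+n^{-1/2}+\sqrt J/n)$. Also $\mathcal M\le1$.

*Lower bound.* We use Le Cam's argument, as in Step 5. In the next two constructions the law of $X$ is fixed, so unlabeled inputs carry no information.

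First take two regions of mass $\frac12$ with $f^*=\frac12\pm d$, so that $\mathrm{GL}=d^2$. Compare $d=\frac14-\frac1{8\sqrt n}$ with $d=\frac14$. The Kullback–Leibler divergence between the samples is at most $1/12$, and the targets differ by at least $1/(32\sqrt n)$. Thus $\mathcal M\ge1/(C\sqrt n)$.

Next use the paired construction of Paninski (2008). Take $K=\lfloor J/2\rfloor$ pairs of equally likely regions. On pair $k$, set $f^*=\frac12\pm\xi_kd$, with independent fair signs $\xi_k$ and $d^2=\frac14\min(1,\sqrt K/n)$. Let $\xi'$ be an independent copy of $\xi$. Relative to $f^*\equiv\frac12$, the mixture satisfies

$$1+\chi^2=\mathbb E\Big[\Big(1+\frac{4d^2}K\sum_k\xi_k\xi_k'\Big)^n\Big]\le e^{8n^2d^4/K}\le e^{1/2}.$$

The targets differ by $d^2$, so $\mathcal M\ge\min(1,\sqrt J/n)/C$.

Finally, suppose that the ratio of $\mathcal M$ to the claimed rate tends to zero along some sequence. The two bounds just proved force $n\to\infty$, $J=o(n^2)$, and the third term of the rate to dominate the other two. Since $J/N=e^{\Lambda/2}\sqrt J/n$, this forces $\Lambda\to\infty$, and then $N=o(n\sqrt J)=o(n^2)$. Proposition 3 and (3) now give $\mathcal M\ge\min(1,\lambda)/C$, a contradiction. □

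### A.5 Proof of Proposition 5: Error without reweighting

For the upper bound, apply Lemma 2 with $N=n$ and $h_k=\mathbf 1_{k=1}$. Then $B(s)=se^{-s}\le1/e$ and $H^2=2$.

For the lower bound, let $f\equiv\frac12$ and $K=2\lfloor\min(J-1,n)/2\rfloor$. Give mass $1/n$ to each of $K$ regions. Put the remaining mass in one further region, with $f^*=\frac12$.

Under the first distribution, $f^*=\frac12$ on all $K$ regions. Under the second, $f^*=0$ on half of them and $f^*=1$ on the rest. The score is calibrated under both.

Regions with one observation have the same total expected contribution under the two distributions. Given $n_j\ge2$, the quantity $\hat r_j^2-\hat v_j/n_j$ is unbiased for $r_j^{*2}$. The two biases therefore differ by

$$\frac K{4n}\Big(1-\frac1n\Big)^{n-1}\ge\frac K{4en}.$$

One of them has absolute value at least $K/(8en)$, and $K\ge\min(J,n)-2$. □
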